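\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bbm}
\newtheorem{pb}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bi}{\mathbf{i}}
\allowdisplaybreaks

\begin{document}

\title{Power-Constrained Age of Information Scheduling Below the Square-Root Gap, with Arbitrary Channel Correlation Across Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to minimize the average \emph{Age of Information} (AoI) of $N$ power constrained users that share a hard bandwidth limit. For independent fading channels, Tang, Wang, Song and Song proposed a truncated policy and bounded its deviation from the optimal AoI by $\mathcal O(1/\sqrt N)$. We improve this order and remove the independence across users. The channels are i.i.d.\ over slots, the bandwidth is at least a fixed fraction of $N$, and the power budgets and channel state probabilities are bounded away from zero. The controller knows the marginal channel laws and a correlation level $\rho\in[1,N]$, and it can sample the joint law. We construct a feasible policy that uses $\mathcal O(N\log N)$ operations per slot and is within $o(\sqrt{\rho/N})$ of the optimal AoI, uniformly over all such networks. The deviation is thus $o(1/\sqrt N)$ for independent channels, and it vanishes for every joint law. The users may all differ, and no non-degeneracy, aperiodicity or stability condition is needed. The relaxed lower bound cannot certify this accuracy, since it can be off by order $\sqrt{\rho/N}$. The main step shows that an accuracy of $\eps\sqrt{\rho/N}$ requires coordinating only $\mathcal O_\eps(\sqrt{\rho N})$ users.
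\end{abstract}

\section{Introduction}
A monitoring system is useful only while its data are recent. When updates arrive over wireless links, the controller must share a few channels among many users, respect the power budget of each, and exploit the slots in which fading is mild. Shadowing and interference act on many links at once, so these slots need not occur independently for different users.

Freshness is commonly measured by the \emph{Age of Information} (AoI) \cite{kaul}. Tang, Wang, Song and Song \cite{tang} formulated AoI minimization with multi-state fading, individual power budgets and a hard bandwidth constraint. They relax the bandwidth constraint to a time average, solve a linear program for each user, and truncate the resulting requests. Their main theorem \cite[Theorem 3]{tang} bounds the deviation from the optimum by $\mathcal O(1/\sqrt N)$ for $N$ users with independent channels and proportional bandwidth. The journal version \cite{tangj} treats Markov channels.

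Without the power constraints, the problem is an average-cost restless bandit \cite{whittle}. For independent arms that may all differ, the best bound we know of is again $\mathcal O(1/\sqrt N)$, under a mixing assumption \cite{zhw}. Exponentially small gaps \cite{ggy,hongexp}, and an $\mathcal O(1/N)$ gap with several budgets \cite{hong26}, are known for identical arms under non-degeneracy and stability conditions. These results all compare a policy with the relaxed bound. Yan, Wang and Ying \cite{yww} go beyond that bound by optimizing the fluctuations around the fluid solution, for identical arms and a fixed finite horizon. Zamir and Hou \cite{zamir} allow individual constraints and prove optimality in the fluid limit under global attractor conditions. Brown and Zhang \cite{brown} obtain asymptotically optimal policies for subproblems that are correlated through a shared signal.

We ask whether an efficient policy can beat the order $1/\sqrt N$ in the long-run problem of \cite{tang} without excluding degenerate networks, and whether independence across users is needed. Throughout, the channels are i.i.d.\ over slots, their joint law can be sampled, and the parameters satisfy the uniform bounds of Assumption~\ref{as}. We make three contributions.
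\begin{itemize}
\item We give a feasible policy with $\mathcal O(N\log N)$ operations per slot whose deviation from the optimum is $o(\sqrt{\rho/N})$ (Theorem~\ref{th:main}). Here $\rho$ is a known correlation level. The value $\rho=1$ is valid for independent channels, and $\rho=N$ is valid for every joint law.
\item We show that all but $\mathcal O_\eps(\sqrt{\rho N})$ users may follow single-user threshold policies, at a loss of order $\eps\sqrt{\rho/N}$ per user (Theorem~\ref{th:set}). The remaining users can be coordinated with work linear in $N$ (Theorem~\ref{th:plan}).
\item We give networks in which the relaxed bound is off by order $\sqrt{\rho/N}$, and networks in which the truncated policy loses order $1/\sqrt N$ against the optimum (Proposition~\ref{pr}).
\end{itemize}

Several tools are borrowed. The single-user decomposition and its threshold structure follow \cite{tang}. Power is priced by the drift-plus-penalty method \cite{neely}. Letting a real system follow a simulated one is the idea of \cite{ftva}, and controlling the fluctuations themselves is the viewpoint of \cite{yww}. Our planner combines online gradient steps \cite{zinkevich} and sparse sampling \cite{kearns} with the recursive evaluation of gradient iterates in \cite{cetin,zj}. The main new argument is the reduction to a small set of users.

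Section II states the problem. Section III prices the constraints and introduces a fluid model for deviations from the single-user policies. Section IV constructs the scheduler and proves the main theorem. Section V gives the examples, and Section VI concludes.

\emph{Notations:} Vectors indexed by age are row vectors, $\bi_x$ is the unit vector at age $x$, and $\|\cdot\|$ is the $\ell_1$ norm. We write $y^+=\max\{y,0\}$. The positive constants $C$ and $c$ depend only on the quantities fixed in Assumption~\ref{as}, and $C_\eps$ may also depend on $\eps$. Their values may change from line to line.

\section{System Model and Problem Formulation}
\subsection{Network Model}
In slot $t=1,2,\ldots$ the controller observes the channel vector $\bq(t)\in\{1,\ldots,Q\}^N$ and chooses $u_n(t)\in\{0,1\}$ for each user $n$, subject to
\begin{equation}
\sum_{n=1}^Nu_n(t)\le M.\label{hard}
\end{equation}
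A transmission in state $q$ always succeeds and consumes energy $\omega(q)$, where $0<\omega(1)<\cdots<\omega(Q)$. User $n$ has the average power budget $\cE_n$. The vectors $\bq(t)$ are i.i.d.\ over slots, with marginals $\eta_{n,q}=\Pr(q_n(t)=q)$. Their joint law is arbitrary.

\begin{assumption}\label{as}
The quantities $Q$, $\omega$ and $\theta,\cE_0,\eta_0>0$ do not depend on $N$. Moreover, $\theta N\le M\le N$, $\cE_n\ge\cE_0$ and $\eta_{n,q}\ge\eta_0$ for all $n,q$.
\end{assumption}

The proof in \cite{tang} also uses uniformity of this kind. Without loss of generality, $\eta_0\le1/2$ and $\cE_n\le\omega(Q)$.

A number $\rho\in[1,N]$ is a \emph{correlation level} if, for all real functions $f_1,\ldots,f_N$,
\begin{equation}
\Var\Big(\sum_nf_n(q_n(t))\Big)\le\rho\sum_n\Var f_n(q_n(t)).\label{rho}
\end{equation}
If each channel is pairwise independent of all but $k$ others, then $\rho=k+1$ is valid. In particular, $\rho=N$ is always valid. We put
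\[\sigma=\sqrt{\rho N}.\]
The controller knows $\rho$, the marginals and the budgets, and it can draw independent samples of the channel vector. An arithmetic operation has unit cost, and a sample costs $\mathcal O(N)$.

\subsection{Age of Information}
The AoI of user $n$ starts from $x_n(1)=1$ and evolves as
\[
x_n(t+1)=\begin{cases}1,&u_n(t)=1,\\x_n(t)+1,&u_n(t)=0.\end{cases}
\]

\subsection{Problem Formulation}
A policy may be randomized, and it may use all past and current observations.
\begin{pb}[Bandwidth and Power Constrained AoI]
Minimize
\[
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\E_\pi\sum_{t=1}^T\sum_{n=1}^Nx_n(t)
\]
subject to \eqref{hard} in every slot and, for every $n$,
\begin{equation}
\limsup_{T\to\infty}\frac1T\E_\pi\sum_{t=1}^Tu_n(t)\omega(q_n(t))\le\cE_n.\label{power}
\end{equation}
\end{pb}
Let $J^*$ be the infimum. It is finite because a slow round robin is feasible. Let $J_R\le J^*$ be the infimum when \eqref{hard} is required only on average. This is the benchmark of \cite{tang}. We compare with $J^*$ directly.

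\section{Scheduling by Pricing and Decomposition}
We first replace the constraints by prices. We then express the cost through deviations from single-user policies, and describe these deviations by a fluid model.

\subsection{Pricing the Constraints}
Put $b=\lfloor1/\theta\rfloor+1$ and $\ell=\lceil\omega(Q)/\cE_0\rceil$, so that $bM>N$. Lemma~\ref{lm:lb} will fix a constant $\Lambda\ge1$ and an integer constant $L\ge\max\{\ell,2/\theta\}$. Let
\[\Gamma=2bL^2+2(L+\Lambda\omega(Q))/\theta+1.\]
Time is divided into \emph{frames} of $N$ slots. During a frame, user $n$ has a fixed power price $\lambda_n\in[0,\Lambda]$. Set $\ell_n=\ell$ if $\lambda_n\ge\Lambda/2$, and $\ell_n=1$ otherwise.

The controller simulates a \emph{planned network} on the real channels. There, user $n$ makes requests $s_n(t)\in\{0,1\}$, and every request resets its planned age $\tilde x_n\in\{1,\ldots,L\}$ to $1$. A request is compulsory at age $L$. Planned ages start at $1$ and carry over between frames. With $S=\sum_ns_n$, a slot costs
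\begin{gather}
\sum_n\big(\tilde x_n+s_np_n(\tilde x_n,q_n)\big)+\Gamma(S-M)^+,\label{cost}\\
p_n(x,q)=\lambda_n\omega(q)+\Gamma\mathbbm 1\{x<\ell_n\}.\nonumber
\end{gather}
Let $V_\lambda(\tilde{\mathbf x})$ be the least expected cost of a frame that starts from the ages $\tilde{\mathbf x}$.

We often use the following \emph{copying argument}. Suppose a user requests whenever a copy of it with another initial age does, and otherwise only at age $L$. Then the two ages agree after at most $L$ slots. Hence changing $k$ initial ages changes the optimal cost over any horizon by at most $Ck$.

\begin{lemma}\label{lm:lb}
The constants $\Lambda$ and $L$ can be chosen so that, for all $\lambda\in[0,\Lambda]^N$ and all $\tilde{\mathbf x}$,
\[V_\lambda(\tilde{\mathbf x})\le N\Big(NJ^*+\sum_n\lambda_n\cE_n+C\Big).\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:lb}.
\end{IEEEproof}

Requests become real transmissions as follows. A request is refused if the real age satisfies $x_n<\ell_n$. Among the others, up to $M$ are granted in decreasing order of real age. Each user also keeps a debt $D_n$, initially zero. After a frame in which it really spends the energy $E_n$, we update
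\[D_n\leftarrow(D_n+E_n-N\cE_n)^+,\qquad\lambda_n=\frac{D_n}{4N^2\omega(Q)}.\]

\begin{lemma}\label{lm:real}
These rules keep $\lambda_n\le\Lambda$. They satisfy \eqref{hard}, and they satisfy \eqref{power} on every sample path. If the requests in each frame have conditional expected cost at most $V_\lambda(\tilde{\mathbf x})+N\Delta$, then the average AoI is at most $J^*+(\Delta+C)/N$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:real}.
\end{IEEEproof}

It remains to achieve $\Delta=o(\sigma)$. From now on we fix one frame, with its prices and initial ages, and number its slots $1,\ldots,N$.

\subsection{Structure of the Single-User Policies}
Charge $W\ge0$ per request in place of the last term of \eqref{cost}. Each user then faces a finite unichain decision process. Its optimal average cost $\gamma_n(W)$ satisfies
\[h_n(x)+\gamma_n=x+\sum_q\eta_{n,q}\min\{W+p_n(x,q),h_n(x+1)\}\]
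for $x\le L$, with $h_n(1)=0$ and $h_n(L+1)=\infty$. Choose $W$ to maximize $g(W)=\sum_n\gamma_n(W)-WM$. For $x<L$, the advantage of requesting is
\[d_n(x,q)=h_n(x+1)-W-p_n(x,q).\]

\begin{lemma}\label{lm:thr}
We have $W\le\Gamma-1$, $|d_n|\le C$, and $|h_n(x)|\le C$ for $x\le L$. There are thresholds $\tau_{n,1}\le\cdots\le\tau_{n,Q}\le L$ with the following properties.
\begin{enumerate}
\item The action $a_n(x,q)=\mathbbm 1\{x\ge\tau_{n,q}\}$ attains the minimum above.
\item The total request rate $A$ of these policies satisfies $A\le M$. If $W>0$, then $A\ge M-1$.
\item If $|d_n(x,q)|<1$, then $x\le\tau_{n,Q}$ and $\tau_{n,q}\le x+1$.
\end{enumerate}
These quantities can be computed in $\mathcal O(N\log N)$ operations.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:thr}.
\end{IEEEproof}

We call $a_n$ the \emph{nominal} policy, and any other action a \emph{deviation}. Put $\phi(y)=\Gamma y^+-Wy$. This function is convex and $\Gamma$-Lipschitz, and $\phi(y)\ge\max\{y^+,-Wy\}$. The \emph{excess} of a slot is
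\[\sum_{n\text{ deviates}}|d_n(\tilde x_n,q_n)|+\phi(S-M).\]
Let $X$ be the expected total excess of a policy over the frame. Summing the single-user equations, in which $h_n$ telescopes, gives
\begin{equation}
\big|\E[\text{cost of the frame}]-Ng(W)-X\big|\le CN.\label{excess}
\end{equation}
It therefore suffices to approach the least value $X^*$ of $X$.

Let $P_n^q$ be the deterministic age transition matrix of the nominal policy in channel state $q$. Put $P_n=\sum_q\eta_{n,q}P_n^q$ and $\bar a_n=\sum_q\eta_{n,q}a_n(\cdot,q)$. The stationary law $\mu_n(x)$ is proportional to the probability of reaching age $x$ in a cycle. It is thus at least $\mu_0=\eta_0^L/L$ for $x\le\tau_{n,Q}$, and zero otherwise. A user is \emph{periodic} if all its thresholds are equal, and \emph{mixing} otherwise.

Define $r_n(1)=\mu_n$ and $r_n(t+1)=r_n(t)P_n^{q_n(t)}$. The \emph{reference load} is
\[Z(t)=\sum_nr_n(t)\cdot a_n(\cdot,q_n(t)).\]
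For $0\le k\le t$, let $Z_k(t)$ be its conditional expectation given $\bq(t-k+1),\ldots,\bq(t)$. Then $Z_0(t)=A$. For $k\ge1$, $Z_k(t)$ is the value that $Z(k)$ would take if the frame began with these $k$ vectors.

\begin{lemma}\label{lm:mix}
There is a constant $\alpha<1$ such that, for every mixing user and every zero-sum vector $e$,
\begin{equation}
\E\big\|eP_n^{q_n(1)}\cdots P_n^{q_n(k)}\big\|\le C\alpha^k\|e\|.\label{mix}
\end{equation}
Moreover, $\E(Z(t)-Z_k(t))^2\le C\alpha^k\sigma^2$. For any set $\mathcal S$ of users, each coordinate of $\sum_{n\in\mathcal S}r_n(t)$ has variance at most $C\rho|\mathcal S|$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:thr}.
\end{IEEEproof}

\subsection{A Fluid Model of the Deviations}
Given a set $\cC$ of \emph{controlled} users, we make the others \emph{passive}. A passive mixing user follows its nominal policy. The $k$-th passive periodic user with threshold $\tau$ requests in the slots $t\equiv k\pmod\tau$, and at age $L$. After $L$ slots this is also nominal. Let $X(\cC)$ be the least expected excess under this restriction.

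Fix $\eps\in(0,1/2]$ and put $\delta=c\eps^3$, where $c\le1$ is chosen in Appendix~\ref{ap:cmp}. Two users have the same \emph{type} if their thresholds agree and their numbers $\eta_{n,q}$ and $d_n(x,q)$ lie in the same cells of a grid of mesh $\delta$. There are at most $C_\eps$ types. Let $N_j$ be the size of type $j$, and $\mathbf N=(N_j)$. We attach the index $j$ to the data of one fixed member of the type.

The fluid model has a mass $m_j$ of each type. Its state consists of vectors $z_j\ge0$ of total mass $m_j$, and we write $e_j=z_j-m_j\mu_j$. After observing $\bq(t)$, it chooses the deviating masses
\begin{equation}
0\le v_j(x,q)\le\eta_{j,q}z_j(x),\qquad x<L.\label{supply}
\end{equation}
With the signs $\varsigma_j=1-2a_j$, the next state and the load are
\begin{align}
e_j^+&=e_jP_j+\sum_{x,q}\varsigma_j(x,q)v_j(x,q)(\bi_1-\bi_{x+1}),\label{dyn}\\
\bar S(t)&=Z(t)+\sum_je_j\cdot\bar a_j+\sum_{j,x,q}\varsigma_j(x,q)v_j(x,q).\label{load}
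\end{align}
The slot costs
\[\sum_{j,x,q}\big(|d_j(x,q)|+\eps^3\big)v_j(x,q)+\phi(\bar S(t)-M).\]
The surcharge $\eps^3$ will pay for the rounding of types. Let $U(\mathbf m)$ be the least expected cost of the frame from $e=0$. The choice $v=0$ and Lemmas~\ref{lm:thr} and~\ref{lm:mix} give
\begin{equation}
U(\mathbf m)\le C\sigma N.\label{crude}
\end{equation}
The fluid model is used only in the analysis. In the next three lemmas, $N$ exceeds a threshold that depends on $\eps$.

\begin{lemma}\label{lm:cmp}
If $\cC$ contains $m_j$ users of each type $j$, then $X(\cC)\le U(\mathbf m)+C_\eps\rho N$. Conversely, if a policy has expected excess $X$ and makes $R$ deviations in expectation, then $U(\mathbf N)\le X+2\eps^3R+C_\eps\rho N$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:cmp}. The noise of the nominal policies is already contained in $Z$, so the rounding error is proportional to the number of deviations.
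\end{IEEEproof}

\begin{lemma}\label{lm:few}
$U(\mathbf N)\le X^*+C\eps\sigma N+C_\eps\rho N$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:few}. Either an optimal policy deviates rarely, or the fluctuations of $Z$ can be absorbed almost for free.
\end{IEEEproof}

\begin{lemma}\label{lm:cap}
There is $K_0(\eps)$ such that $U(\mathbf m)\le U(\mathbf N)+C\eps\sigma N$ whenever $m_j=\min\{N_j,\lceil K\sigma\rceil\}$ with $K\ge K_0(\eps)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:cap}. The difficulty is that a periodic user never forgets a deviation. We arrange for these displacements to cancel over time.
\end{IEEEproof}

\section{Multi-User Scheduling with Few Controlled Users}
We now choose the controlled users and compute their requests.

\subsection{Selection of the Controlled Users}
\begin{theorem}\label{th:set}
Under Assumption~\ref{as}, for each $\eps\in(0,1/2]$ there are $K$ and $N_\eps$ with the following property. Let $N\ge N_\eps$, and form $\cC$ by taking any $\min\{N_j,\lceil K\sigma\rceil\}$ users of each type $j$. Then
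\[|\cC|\le C_\eps\sigma,\qquad X(\cC)\le X^*+C\eps\sigma N.\]
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lm:cmp}--\ref{lm:cap} give $X(\cC)\le X^*+C\eps\sigma N+C'_\eps\rho N$, where $C'_\eps$ does not depend on $K$. Take $K=\max\{K_0(\eps),C'_\eps/\eps\}$. If $K\sigma<N$, then $C'_\eps\rho=C'_\eps\sigma^2/N\le\eps\sigma$. Otherwise $\cC$ contains every user, and $X(\cC)=X^*$. The size bound holds because there are at most $C_\eps$ types.
\end{IEEEproof}

\subsection{Scheduling Under the Hard Constraint}
Let $m=|\cC|\ge1$. Cut the frame into blocks of $H\ge2$ slots, the last possibly shorter. Let $B_t$ be $M$ minus the number of passive requests in slot $t$, clipped to $[0,m]$. In each block the planner simulates $H^2$ rounds, all starting from the current planned ages.
\begin{itemize}
\item Round $k$ has bandwidth prices $W_t^k$ that depend on the history of the block up to slot $t$. Initially $W_t^1=0$.
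\item In round $k$, each controlled user approximately minimizes its own expected cost when a request in slot $t$ is charged an additional $W_t^k$. It does so by the sampling procedure of Appendix~\ref{ap:plan}. Let $S_t^k$ be the resulting number of controlled requests.
\item The next price $W_t^{k+1}$ is $W_t^k+\Gamma(S_t^k-B_t)/(mH)$, clipped to $[0,\Gamma]$.
\end{itemize}
At the start of the block, each controlled user independently draws one round uniformly at random. It then makes its requests of that round.

\begin{theorem}\label{th:plan}
Under Assumption~\ref{as}, this planner uses $Ne^{CH^3\log H}$ operations per slot, and its expected excess is at most
\[X(\cC)+CN\big(m/H+\sqrt m\big).\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:plan}.
\end{IEEEproof}

Our policy $\hat\pi$ computes the nominal policies and the set $\cC$ at the start of each frame. It then runs the planner and grants requests by the rules of Section III-A.

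\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold. Let the channel vectors be i.i.d.\ over slots, with any joint law that has correlation level $\rho$, and let the controller have the information listed in Section II-A. The parameters of $\hat\pi$ can be chosen so that it uses $\mathcal O(N\log N)$ operations per slot, satisfies \eqref{hard} in every slot and \eqref{power} on every sample path, and achieves
\[J(\hat\pi)-J^*\le\eps_N\sqrt{\rho/N}.\]
Here $\eps_N\to0$, and this sequence depends only on the constants in Assumption~\ref{as}. In particular, the deviation is $o(1/\sqrt N)$ for pairwise independent channels and $o(1)$ for every joint law.
\end{theorem}
\begin{IEEEproof}
Fix $\eps$ and take $\cC$ from Theorem~\ref{th:set}, so that $m\le C_\eps\sigma$. Choose $H$, depending only on $\eps$, with $m/H\le\eps\sigma$. Since $\sigma\ge\sqrt N$, we also have $\sqrt m\le\eps\sigma$ for large $N$. By Theorem~\ref{th:plan} and \eqref{excess}, Lemma~\ref{lm:real} applies with $\Delta=C\eps\sigma$. Hence $J(\hat\pi)-J^*\le C\eps\sqrt{\rho/N}$ for all $N$ above a threshold $N'_\eps$. The work per slot is at most $C''_\eps N+\mathcal O(N\log N)$. Now let $\eps$ tend to zero with $N$ so slowly that $N\ge N'_\eps$ and $C''_\eps\le\log N$ for all large $N$.
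\end{IEEEproof}

Controlling every user gives an explicit bound for all joint laws. Theorem~\ref{th:plan} and Lemma~\ref{lm:real} then yield the deviation $C(1/H+1/\sqrt N)$. For $H$ of order $(\log N)^{1/4}$, this is $\mathcal O((\log N)^{-1/4})$ with $N^{1+o(1)}$ operations per slot.

\section{Examples}
The following networks show that Theorem~\ref{th:main} requires both a different benchmark and a different policy from those of \cite{tang}.

\begin{proposition}\label{pr}
Let $Q=2$, $\omega(q)=q$, $\eta_{n,q}=1/2$ and $M=2N/3$, where $3$ divides $N$.
\begin{enumerate}
\item Let $\cE_n=5/6$. Split the users into groups of size $\rho$, where $\rho$ divides $N$. Let each group share one channel, independently of the other groups. Then \eqref{rho} holds, and $J^*-J_R\ge\frac1{25}\sqrt{\rho/N}$.
\item Let $\cE_n=2$, with independent channels. The truncated policy of \cite{tang}, with the same single-user policy for all users, has AoI at least $J^*+1/(25\sqrt N)$.
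\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) Cauchy--Schwarz within each group gives \eqref{rho}. Consider the rule that transmits at age $1$ in state $1$ only, and always at age $2$. It has rate $2/3$, power $5/6$ and AoI $4/3$. So $J_R\le4/3$.

For a feasible policy, consider the following expected frequencies per user and slot, along horizons on which they converge. Let $u$ count unused bandwidth, $s$ idle users of age at least $2$, and $w$ transmissions at age $1$ in state $2$. Ages of at least $2$ and at least $3$ have frequencies $1/3+u$ and $s$. Hence $J\ge4/3+u+s$. The power is at least
\[(2/3-u)+(1/3+u)/2-s+w,\]
so $w\le u/2+s$.

In slot $t\ge2$, let $u_t$ and $w_t$ be the corresponding counts. There are $y=M-u_{t-1}$ users of age $1$. Let $G$ of them be in state $1$. At most $N-y+G+w_t$ users transmit, and therefore
\[u_t+u_{t-1}/2+w_t\ge(y/2-G)^+.\]
Given the past, $y-2G=\sum_i\pm y_i$ with independent fair signs, where $y_i$ counts the users of age $1$ in group $i$. The fourth moment of this sum is at most three times its squared variance. H\"older's inequality gives
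\[\E(y/2-G)^+\ge\frac{(\sum_iy_i^2)^{1/2}}{4\sqrt3}\ge\frac y7\sqrt{\rho/N}.\]
Averaging yields $2(u+s)\ge\frac32u+w\ge\frac17(\frac23-u)\sqrt{\rho/N}$. Thus $u+s\ge\frac2{45}\sqrt{\rho/N}$.

2) The power constraints are void, and serving the oldest users gives $J^*=J_R=4/3$. A common relaxed optimal policy has rate $2/3$ and never reaches age $3$. So it requests with overall probability $1/2$ at age $1$. Let $G$ now count the requests at age $1$. The previous paragraph applies with $w_t=0$ and $\rho=1$, and gives $u\ge1/(25\sqrt N)$.
\end{IEEEproof}

\section{Conclusions}
For channels that are i.i.d.\ over slots, and under Assumption~\ref{as}, the deviation $\mathcal O(1/\sqrt N)$ of \cite{tang} can be reduced to $o(1/\sqrt N)$ with near-linear work per slot. Given samples of the joint law, asymptotic optimality holds under any correlation across users. Most users follow threshold policies, and a set whose size is proportional to $\sqrt{\rho N}$ absorbs the load fluctuations. The result is asymptotic: our constants grow very quickly with $1/\eps$, so $\eps_N$ decays slowly. We do not obtain a better power of $N$, and we do not treat channels with memory in time.

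\appendices
\section{Proof of Lemma \ref{lm:lb}}\label{ap:lb}
Fix $\lambda\in[0,\Lambda]^N$ and a discount factor $\beta\in[1/2,1)$. Consider the real network under \eqref{hard} alone, with slot cost $\sum_n(x_n+\lambda_n\omega(q_n)u_n)$. Let $V_\beta(\mathbf x)$ be its optimal discounted cost before the channel is observed. The costs are nonnegative and the action sets are finite. So $V_\beta$ solves the Bellman equation, and a stationary policy attaining the minimum is optimal \cite{bertsekas}. Fix such a policy.

Let $T_n(\mathbf x)\ge1$ be the expected discounted number of slots up to and including the first transmission of user $n$. Put $T=\sup_{n,\mathbf x}T_n(\mathbf x)<\infty$. Suppose $\mathbf x'$ results from raising $x_n$ by $k$. Using the optimal schedule of either state from the other gives
\begin{equation}
kT_n(\mathbf x')\le V_\beta(\mathbf x')-V_\beta(\mathbf x)\le kT.\label{marg}
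\end{equation}

Call a slot \emph{light} if fewer than $M$ users transmit, or if some user transmits at an age below $b$. Any $b$ consecutive slots contain a light one. Indeed, if all are full, then some user transmits twice, because $bM>N$.

Suppose user $n$ is idle at age $k$ in a light slot, and let $\mathbf x^+$ be the next state. We could schedule $n$, if necessary in place of a user of age below $b$. This cannot lower the cost. Applying \eqref{marg} to the two users in turn gives
\begin{equation}
kT_n(\mathbf x^+)\le2\Lambda\omega(Q)+bT.\label{light}
\end{equation}
From any state and for any $k\ge1$, apply this at the first light slot among slots $k+1,\ldots,k+b$, if $n$ has not transmitted by the end of that slot. We obtain
\[T\le k+b+(2\Lambda\omega(Q)+bT)/k.\]
The choice $k=2b\lceil\sqrt\Lambda\rceil$ gives $T\le c_0\sqrt\Lambda$, where $c_0$ depends only on $b$ and $\omega$.

If $n$ transmits at age $k$, comparison with idling gives $\lambda_n\omega(1)\le kT$. Fix $\Lambda\ge1$ with $\sqrt\Lambda\,\omega(1)\ge2c_0\ell$. Then no user transmits at an age below $\ell_n$. By \eqref{light}, a user whose age exceeds $k_0=2\Lambda\omega(Q)+bc_0\sqrt\Lambda$ transmits in every light slot. Fix an integer $L\ge\max\{k_0+b,\ell,2/\theta\}$. Starting from $\mathbf x=\mathbf1$, every user then transmits by age $L$.

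The policy is therefore admissible in the planned network, and it never pays a penalty $\Gamma$. With $V_{\min}=\min_{\tilde{\mathbf x}}V_\lambda(\tilde{\mathbf x})$, splitting time into frames gives $V_\beta(\mathbf1)\ge\beta^NV_{\min}/(1-\beta^N)$. For a nonnegative sequence, the upper limit of the Abel means is at most that of the Ces\`aro means. Hence, for every feasible $\pi$,
\[\frac{V_{\min}}N\le\limsup_{\beta\uparrow1}(1-\beta)V_\beta(\mathbf1)\le NJ(\pi)+\sum_n\lambda_n\cE_n.\]
Finally, copying gives $V_\lambda(\tilde{\mathbf x})\le V_{\min}+CN$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lm:real}}\label{ap:real}
Constraint \eqref{hard} holds by construction. Write $D^*=4N^2\omega(Q)$. During a run of frames with $\lambda_n\ge\Lambda/2$, the transmissions of user $n$ are at least $\ell$ slots apart. Its debt thus grows by at most $\omega(Q)$ over any initial part of the run. It follows that
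\[D_n\le D^*\Lambda/2+(N+1)\omega(Q)\le D^*\Lambda.\]
So $\lambda_n\le\Lambda$, and the energy spent in $k$ frames is at most $kN\cE_n+D^*\Lambda$. This proves \eqref{power} on every path.

Real ages never exceed $2bL$. Otherwise some user stays idle for $bL$ consecutive slots at ages of at least $bL$. It requests at least $b$ times in these slots. Each time, $M$ users of age at least $bL$ are served. Since $bM>N$, one of them is served twice, the second time at an age below $bL$. This is a contradiction.

We have $x_n\ge\tilde x_n$, with equality unless the latest request was refused. A refusal therefore adds at most $2bL^2\le\Gamma$ to the total real age. The number of refusals in a slot is at most $(S-M)^+$ plus the number of requests with $\tilde x_n<\ell_n$. So over any initial sequence of frames, the planned cost is at least the total real age plus the sum over these frames of $\sum_n\lambda_nE_n$.

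In one frame, $\sum_nD_n^2/(2D^*)$ increases by at most $\sum_n\lambda_n(E_n-N\cE_n)+CN$. This quantity starts at zero and is nonnegative. Hence the sum of $\sum_n\lambda_n(E_n-N\cE_n)$ over the first $k$ frames is at least $-CkN$. By Lemma~\ref{lm:lb}, the expected total real age in these frames is at most $kN(NJ^*+\Delta+C)$. Dividing by $kN^2$ completes the proof.\hfill\IEEEQED

\section{Proofs of Lemmas \ref{lm:thr} and \ref{lm:mix}}\label{ap:thr}
\begin{IEEEproof}[Proof of Lemma \ref{lm:thr}]
Requesting only at age $L$ shows that
\[g(W)\le N(L+\Lambda\omega(Q))-W\theta N/2.\]
Since $g(0)\ge0$, a maximizer exists and is at most $\Gamma-1$.

We omit the index $n$. As $0\le\gamma\le C$, backward induction gives $-C\le h(x)\le L^2+W+\Lambda\omega(Q)$. Hence $|d|\le C$, and $d(x,q)\le-1$ for $x<\ell_n$. For $\ell_n\le x<L$, backward induction also gives $h(x+1)\ge h(x)+1$. So from age $\ell_n$ on, $d$ grows by at least $1$ per unit of age. It is also non-increasing in $q$. Thus requesting when $d>0$ and requesting when $d\ge0$ are both optimal policies with ordered thresholds. Both satisfy 3), since $|d(x,q)|<1$ forces $d(x',Q)<0$ for $x'<x$ and $d(x',q)>0$ for $x<x'<L$.

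These two policies have the longest and the shortest cycles among the optimal stationary policies. Their rates are therefore the right and left derivatives of the concave function $\gamma_n$. By the choice of $W$, the first rates sum to at most $M$. If $W>0$, the second sum to at least $M$. Switching users one at a time gives 2).

Each $\gamma_n$ is the minimum of a bounded number of linear functions. So $W$ is found by sorting $\mathcal O(N)$ breakpoints.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lm:mix}]
Run two copies of a mixing user on the same channel, and put $\tau=\tau_{n,1}<\tau_{n,Q}$. After one slot in state $1$, both ages lie in $\{1,\ldots,\tau\}$, and state $1$ rotates this set cyclically. The pair of states $(Q,1)$ acts on this set like $(1,1)$, except that it holds a copy of age $\tau$ back by one step. Holding the same copy back fewer than $\tau$ times makes the ages agree. So any two copies merge within $3L^2$ slots with probability at least $\eta_0^{3L^2}$. Writing $e$ as a combination of differences of unit vectors gives \eqref{mix}.

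The increments $Z_{k+1}(t)-Z_k(t)$ are orthogonal. For $k\ge1$, this increment equals
\[\sum_n\mu_n\big(P_n^{q_n(t-k)}-P_n\big)\prod_{i=t-k+1}^{t-1}P_n^{q_n(i)}\cdot a_n(\cdot,q_n(t)).\]
The terms of periodic users vanish. Given the later channel vectors, the other terms are centered functions of the $q_n(t-k)$, bounded by $2$. By \eqref{rho} and \eqref{mix}, the second moment of the increment is at most $C\alpha^k\rho N$. For $k=0$ this follows from \eqref{rho} directly. Summing over the increments proves the bound on $Z$. The same expansion applies to $\sum_{n\in\mathcal S}r_n(t)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lm:cmp}}\label{ap:cmp}
\emph{1) The fluid value is Lipschitz.} Let $U_t(z)$ be the optimal fluid cost from slot $t$ on, given the earlier channel vectors. We claim that
\begin{equation}
|U_t(z)-U_t(z')|\le C\|z-z'\|.\label{lip}
\end{equation}
View $z_j/m_j$ as the age law of a particle with a private channel of law $\eta_j$. A fluid policy is a randomized rule for this particle. Couple a second particle of law $z'_j/m_j$ so that the ages differ with probability $\|z_j-z'_j\|/(2m_j)$, and let it copy the first. Its flows form a feasible fluid policy from $z'$. They differ from the original flows by at most $C\|z-z'\|$ during $L$ slots, and not at all afterwards. This proves \eqref{lip}.

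\emph{2) From users to fluid states.} Sums over $n\in j$ below run over the controlled users of type $j$, and $R$ counts their deviations. Put
\[e_n=\bi_{\tilde x_n}-r_n,\qquad\hat z_j=m_j\mu_j+\sum_{n\in j}e_n.\]
Let $z_j$ be a nonnegative vector of mass $m_j$ nearest to $\hat z_j$. Its distance from $\hat z_j$ is twice the total negative part of $\hat z_j$. Let $\Psi_j=\sum_{n\in j}\|e_n\|$ for mixing types and $\Psi_j=0$ for periodic types, and put $\Psi=\sum_j\Psi_j$.

In each slot, $e_n$ is multiplied by $P_n^{q_n}$. A deviation at $(x,q)$ then adds $\varsigma_j(x,q)(\bi_1-\bi_{x+1})$. So \eqref{mix} gives
\begin{equation}
\E\sum_{t=1}^{N+1}\Psi(t)\le C(N+R).\label{psi}
\end{equation}

Let $Y$ denote any nonnegative random variable with $\E Y\le C_\eps\rho$. If the conditional second moment of $\xi$ is at most $C\rho k$, where $k$ is known under the conditioning, then
\begin{equation}
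|\xi|\le\delta k+\xi^2/(\delta k)=\delta k+Y.\label{amgm}
\end{equation}
When $k=0$, we have $\xi=0$ and take $Y=0$.

Let $k_j(x)$ count the controlled users of type $j$ and age $x$. Let $k_j(x,q)$ count those among them in channel state $q$. We have $\hat z_j-k_j=m_j\mu_j-\sum_{n\in j}r_n$. This vanishes for periodic types, and at ages with $\mu_j(x)=0$. Elsewhere its absolute value is at most $C\delta m_j+Y$, by Lemma~\ref{lm:mix}, \eqref{amgm} and $\|\mu_n-\mu_j\|\le C\delta$. At those ages we also have $\mu_0m_j\le\hat z_j(x)+\Psi_j$. For small $\delta$ we conclude that
\[|\hat z_j(x)-k_j(x)|\le C\delta(k_j(x)+\Psi_j)+Y.\]
If $\hat z_j(x)<0$, the left side equals $k_j(x)+|\hat z_j(x)|$. Therefore
\begin{equation}
\|z_j-\hat z_j\|\le C\delta\Psi_j+Y.\label{proj}
\end{equation}
Next, \eqref{rho} and \eqref{amgm} give
\[|k_j(x,q)-\eta_{j,q}k_j(x)|\le2\delta k_j(x)+Y.\]
Thus $k_j(x,q)$ and $\eta_{j,q}z_j(x)$ are both within $C\delta(k_j(x)+\Psi_j)+Y$ of $\eta_{j,q}k_j(x)$. Let $k_{\min}$ be the smaller of the two. Since $\eta_{j,q}\ge\eta_0$, for small $\delta$ we have $k_j(x)\le C(k_{\min}+\Psi_j)+Y$. Hence
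\begin{equation}
|k_j(x,q)-\eta_{j,q}z_j(x)|\le C\delta(k_{\min}+\Psi_j)+Y.\label{sup2}
\end{equation}

\emph{3) Matching the actions.} Let $w_j(x,q)$ count the deviating users. Given $w$, define a fluid action by $v=\min\{w,\eta_{j,q}z_j(x)\}$. Given $v$, define an action of the users by $w=\min\{\lfloor v\rfloor,k_j(x,q)\}$. In either case, $|v-w|>1$ in a coordinate implies $k_{\min}\le w$ there. So \eqref{sup2} gives
\begin{equation}
\|v-w\|\le C\delta(\|w\|+\Psi)+Y.\label{vw}
\end{equation}

The vector $\hat z_j-m_j\mu_j$ follows \eqref{dyn} with $w$ in place of $v$, up to the error $\sum_{n\in j}e_n(P_n^{q_n}-P_j)$. Likewise, $S$ is given by \eqref{load} with this vector and $w$, up to the errors $\sum_{n\in j}e_n\cdot(a_n(\cdot,q_n)-\bar a_j)$ and a term from the passive users. The two errors vanish for periodic types. For mixing types, given the past, their coordinates have means at most $C\delta\Psi_j$ in absolute value and variances at most $C\rho\Psi_j$. By \eqref{amgm}, they are at most $C\delta\Psi_j+Y$.

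The passive term is the number of passive requests minus their share of $Z(t)$. Its expected absolute value sums to at most $CN$ over the frame. For mixing users this follows from \eqref{mix}. For periodic users, after slot $L$, each period contributes at most $1$ per slot. Passive deviations occur only in the first $L$ slots and cost at most $CN$.

Let $c_t$ be the fluid cost of $v$ at $z(t)$, and let $z^+(t)$ be the next fluid state. Combining the error bounds with \eqref{psi}, \eqref{proj} and \eqref{vw}, we obtain
\begin{multline}
\Big|\E\sum_tc_t-X-\eps^3R\Big|+\E\sum_t\|z^+(t)-z(t+1)\|\\
\le C\delta R+C_\eps\rho N.\label{total}
\end{multline}
The constant $C$ does not depend on the number of types.

\emph{4) Conclusion.} The Bellman inequality gives
\[U_1(z(1))\le\E\sum_t\big[c_t+U_{t+1}(z^+(t))-U_{t+1}(z(t+1))\big].\]
Equality holds if $v$ is always optimal at $z(t)$. Also $|U_1(z(1))-U(\mathbf m)|\le CN$. Apply \eqref{lip} and \eqref{total}, and choose $c$ in $\delta=c\eps^3$ so that the resulting error $C\delta R$ is at most $\eps^3R$. Converting optimal fluid actions into actions of the users proves the first claim. Converting the actions of a given policy, with all users controlled, proves the second.\hfill\IEEEQED

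\section{Proof of Lemma \ref{lm:few}}\label{ap:few}
If $M-A>\sigma/\eps$, then $W=0$. The action $v=0$ then costs at most $\Gamma\Var Z(t)/(M-A)$ per slot in expectation. Thus, for all masses,
\begin{equation}
M-A>\sigma/\eps\ \Longrightarrow\ U(\mathbf m)\le C\eps\sigma N.\label{slack}
\end{equation}
By this and \eqref{crude}, we may assume $M-A\le\sigma/\eps$ and $X^*\le C\sigma N$.

Call a state $(x,q)$ of user $n$ \emph{cheap} if $|d_n(x,q)|\le\eps^2$. Let $N^-$ count the users with a cheap state at which $a_n=1$. Let $N^+$ count those with a cheap state at which $a_n=0$.

\emph{1) Few cheap deviations.} Suppose that $N^-<\sigma/\eps$, or that $N^+<\sigma/\eps$ and $W>\eps^2$. Take a policy with excess $X^*$. Let $R^+$, $R^-$ and $S^{\rm tot}$ be its expected numbers of extra requests, skipped requests and all requests.

Let $\nu(x)\in[1,L]$ be the mean number of slots up to and including the next nominal request of a given user at age $x$, and set $\nu(L+1)=1$. Then
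\begin{align*}
\nu(x)&=1+(1-\bar a(x))\nu(x+1),\\
\nu(\tilde x(t+1))&=s(t)\nu(1)+(1-s(t))\nu(\tilde x(t)+1).
\end{align*}
Taking expectations and summing over the frame gives
\[\nu(1)\,\E\sum_ts=N+\E\sum_t(s-a)\nu(\tilde x+1)+\mathcal O(L).\]
The nominal rate is $1/\nu(1)$. Dividing by $\nu(1)$ and summing over users gives
\begin{align}
R^+/L&\le LR^-+(S^{\rm tot}-NA)+CN,\label{up}\\
R^-/L&\le LR^++(NA-S^{\rm tot})+CN.\label{down}
\end{align}
The definition of the excess gives $R^\pm\le N^\pm N+X^*/\eps^2$. It also gives $S^{\rm tot}-NM\le X^*$ and $W(NM-S^{\rm tot})\le X^*$. Use \eqref{up} if $N^-<\sigma/\eps$, and \eqref{down} otherwise. In both cases $R^++R^-\le C\sigma N/\eps^2$, and Lemma~\ref{lm:cmp} proves the claim.

\emph{2) Tracking a signal.} Let $(x_0,q_0)$ be cheap for a member of type $j$, with sign $\varsigma$. We omit the index $j$. We claim that there are constants $c_1,c_2\in(0,1)$ with the following property. For any signal $\xi(t)\in[-1,1]$, a unit mass of this type can add exactly
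\[y(t)=\varsigma c_1+c_2\xi(t)\]
to the load \eqref{load}. It does so causally, from a suitable initial state, and it deviates only at $(x_0,q_0)$.

Let $P_\circ$ be $P$ with the transitions caused by requests deleted. Let $F_k$ and $G_k$ be the masses of $\bi_1P_\circ^k$ and $\bi_{x_0+1}P_\circ^k$. They vanish for $k\ge L$. By Lemma~\ref{lm:thr}, state $q_0$ triggers a request at every age above $x_0$. Hence $G_0=1$ and $G_{k+1}\le(1-\eta_0)G_k$.

The Enestr\"om--Kakeya theorem states that a nonzero polynomial with nonnegative, non-increasing coefficients has no zero in the open unit disc. After rescaling, it shows that every zero of $\sum_kG_k\zeta^k$ has modulus at least $1/(1-\eta_0)$. Inverting the linear factors gives a causal convolution inverse with $\|G^{-1}\|\le\eta_0^{-L}$.

Set $\xi(t)=0$ for $t\le0$, and put
\[v=\varsigma\,G^{-1}*F*y,\qquad f(t)=\frac1{\sum_kF_k}+y(t).\]
The constant part of $v$ is $c_1\sum_kF_k/\sum_kG_k\in[c_1/L,c_1L]$. With $c_2=c_1\eta_0^L/L^2$, we therefore have $0\le v\le2Lc_1$. Define
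\[z(t+1)=\sum_{k\ge0}\big[f(t-k)\bi_1-\varsigma v(t-k)\bi_{x_0+1}\big]P_\circ^k.\]
Its mass is $F*f-\varsigma G*v=1$, and
\[z(t+1)=z(t)P_\circ+f(t)\bi_1-\varsigma v(t)\bi_{x_0+1}.\]
Comparing masses gives $f(t)=z(t)\cdot\bar a+\varsigma v(t)$. So $z$ obeys \eqref{dyn} and adds $y(t)$ to the load.

It remains to check feasibility. We have $\|z(t)-\mu\|\le Cc_1$ and $x_0\le\tau_Q$. For small $c_1$, this gives \eqref{supply} and positivity at all ages up to $\tau_Q$. Larger ages carry mass only if $x_0=\tau_Q$. In that case $\varsigma=-1$, so this mass is nonnegative.

\emph{3) Many cheap deviations.} In the remaining case, $N^-\ge k:=\lceil\sigma/\eps\rceil$, and either $N^+\ge k$ or $W\le\eps^2$. Take half a unit of mass for each of $k$ users counted by $N^-$. Let it track the signal $2(A-Z(t))/(c_2k)$, clipped to $[-1,1]$. If $N^+\ge k$, also take half a unit for each of $k$ users counted by $N^+$, with $\xi=0$. All other mass stays at its stationary law. By \eqref{lip}, the change of initial state costs at most $CN$.

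The load equals $A$ if the second group is used, and $A-c_1k/2$ otherwise, up to a clipping error. The expected size of that error is
\[\E(|Z(t)-A|-c_2k/2)^+\le C\sigma^2/k\le C\eps\sigma.\]
The deviations cost at most $3\eps^2k$ per slot. The remaining cost of $\phi$ is at most $C+\eps^2k$, because $W(M-A)\le C$ and the offset $c_1k/2$ occurs only if $W\le\eps^2$. Hence $U(\mathbf N)\le C\eps\sigma N$ for large $N$. Since $X^*\ge0$, the lemma follows.\hfill\IEEEQED

\section{Proof of Lemma \ref{lm:cap}}\label{ap:cap}
By \eqref{slack}, we may assume $M-A\le\sigma/\eps$. For each $T\ge1$ we shall find $T'>T$, depending only on $T$ and $\eps$, with the following property. Suppose that every type is either \emph{small}, with $m_j=N_j\le T\sigma$, or \emph{large}, with $m_j\ge T'\sigma$. Then the claimed inequality holds.

This suffices. Put $T_0=1$ and $T_{i+1}=T_i'$, and let $I\le C_\eps$ bound the number of types. One of the intervals $(T_i\sigma,T_{i+1}\sigma]$, $0\le i\le I$, contains no $N_j$. So we can take $K_0=T_{I+1}$.

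We stack the types into vectors $e,v,\bar a$ and a block diagonal matrix $P$. Call a coordinate \emph{cyclic} if it belongs to a large periodic type and has $\mu_j(x)>0$. Let $\cN$ consist of the vectors that are supported on cyclic coordinates, have zero sum in each type, and satisfy $eP^k\cdot\bar a=0$ for all $k\ge0$. Such displacements never affect the load. The space $\cN$ is invariant under $P$. On it, $P$ permutes coordinates, $P^{L!}$ is the identity, and $\sum_{k<L!}P^k=0$. Let $\Pi$ be the orthogonal projection onto $\cN$.

\emph{1) An optimal trajectory stays near $\cN$.} Take an optimal fluid policy for the masses $\mathbf N$. By the \emph{average} of a quantity we mean its expectation averaged over $t\le N-L!$. The surcharge and \eqref{crude} show that $\E\sum_t\|v(t)\|\le C_\eps\sigma N$.

For a zero-sum vector $e_j$, the partial sums of $e_jP_j^k$ have norm at most $C\|e_j\|$. This follows from \eqref{mix} or from periodicity. Hence $|\sum_t\E(\bar S(t)-A)|\le C_\eps\sigma N$. Also, $(\bar S-A)^+\le\phi(\bar S-M)+\sigma/\eps$. Together these give $\sum_t\E|\bar S(t)-A|\le C_\eps\sigma N$. By \eqref{load} and Lemma~\ref{lm:mix}, the same bound holds for $\sum_t\E|e(t)\cdot\bar a|$. By \eqref{dyn}, the average of $\sum_{k<L!}|e(t)P^k\cdot\bar a|$ is then at most $C_\eps\sigma$.

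Let $e^\circ$ be the non-cyclic part of $e$. The average of $\|e^\circ\|$ is at most $C_\eps T\sigma$. Indeed, a small type has $\|e_j\|\le2T\sigma$, and \eqref{mix} applies to mixing types. A periodic type has mass above its threshold only through deviations in the previous slot.

Every $e$ with zero sum in each type satisfies
\[\|e-\Pi e\|\le C_\eps\Big(\|e^\circ\|+\sum_{k<L!}|eP^k\cdot\bar a|\Big).\]
To see this, note that the bracket bounds each linear form defining $\cN$, evaluated at $e-e^\circ$. Only $C_\eps$ different systems of such forms can occur, so the constant is uniform. Thus the average of $\|e(t)-\Pi e(t)\|$ is at most $C_\eps T\sigma$.

\emph{2) A plan for one block.} Let $H\equiv1\pmod{L!}$, and let $N\ge2(H+L!)$. Draw $s$ uniformly from $\{0,\ldots,N-H-L!-1\}$. Let $\bar v(t)$ and $\bar e(t)$ be the conditional expectations of
\[v(s+t)\quad\text{and}\quad e(s+t)-(\Pi e(s+1))P^{t-1},\]
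given only the values of $\bq(s+1),\ldots,\bq(s+H)$. These vectors are i.i.d., and they are independent of $s$ and of the earlier history. So we obtain a causal plan for $H$ slots that obeys \eqref{dyn} and has a deterministic initial state.

By linearity, the plan satisfies \eqref{supply} and $z\ge0$ for the small types, and at all ages with $\mu_j(x)=0$. The conditional expectation of $Z(s+t)$ is the reference load restarted at the beginning of the block. With this reference load, Jensen's inequality bounds the expected cost of the plan by $HU(\mathbf N)/(N-H-L!)$. It also gives
\begin{equation}
\|\bar e(1)\|+\E\|\bar e(H+1)-\Pi\bar e(H+1)\|\le C_\eps T\sigma.\label{ends}
\end{equation}
The total deviation $\Theta=\sum_{t\le H}\|\bar v(t)\|$ has mean at most $C_\eps H\sigma$.

\emph{3) Bounding the plan.} We have
\[\sum_{k\ge0}2^kH\sigma\Pr(\Theta>2^kH\sigma)\le2\E\Theta.\]
Hence some $\Theta_0=2^kH\sigma$ with $k\le C_\eps H^2$ satisfies $\Theta_0\Pr(\Theta>\Theta_0)\le\sigma/H$. In particular, $\Pr(\Theta>\Theta_0)\le H^{-2}$.

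Set $\bar v=0$ from the first slot in which the running total would exceed $\Theta_0$. The constraints verified in step 2 remain valid, and now $\|\bar e(t)\|\le C_\eps T\sigma+2\Theta_0$ always. A modified slot costs at most $C|Z-A|+C_\eps T\sigma+C\Theta_0$. By Cauchy--Schwarz, the expected cost of the plan rises by at most $C_\eps T\sigma$. The bound \eqref{ends} remains valid with a larger $C_\eps$, which does not depend on $H$. All of $\|\bar v(t)\|$, $\|\bar e(t)\|$ and $\|\Pi\bar e(t)\|$ are now at most $T_*\sigma$, where $T_*$ depends only on $\eps$, $T$ and $H$.

\emph{4) Repeating the plan.} We run the plan in consecutive blocks of the model with masses $\mathbf m$. By \eqref{lip}, we may let the state jump at the price $C$ per unit of norm and still obtain an upper bound on $U(\mathbf m)$.

In block $i$, the state is $\bar e(t)+y_iP^{t-1}$ with $y_i\in\cN$ and $y_1=0$. At the end of the block, put
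\[y_{i+1}=y_iP+\Pi\bar e(H+1),\]
and jump to $\bar e(1)+y_{i+1}$. Since $P^H=P$ on $\cN$, \eqref{ends} bounds the expected price by $C_\eps T\sigma$. It also bounds the price of the initial jump to $\bar e(1)$. By Lemma~\ref{lm:mix}, using the true reference load in place of the restarted one costs at most $C\sigma$ per block.

After every $B$ blocks, reset $y$ to zero. The increments $\Pi\bar e(H+1)$ are i.i.d.\ and bounded by $T_*\sigma$. Their rotated means cancel over any $L!$ consecutive blocks. So $\E\|y\|\le C_\eps\sqrt B\,T_*\sigma$ at a reset. Choose $B$, depending only on $\eps$ and $T_*$, so that the resets cost at most $\sigma$ per block.

All displacements $e$ now have norm at most $(B+1)T_*\sigma$. Take $T'>T$ with $\eta_0\mu_0T'\ge(B+2)T_*$. Then the large types also satisfy \eqref{supply} and $z\ge0$ at the ages with $\mu_j(x)>0$. The construction is therefore feasible, and
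\[U(\mathbf m)\le\Big(\frac NH+1\Big)\Big(\frac{HU(\mathbf N)}{N-H-L!}+C_\eps T\sigma\Big).\]
Choose $H\ge C_\eps T/\eps$. By \eqref{crude}, the right side is at most $U(\mathbf N)+C\eps\sigma N$ for large $N$.\hfill\IEEEQED

\section{Proof of Theorem \ref{th:plan}}\label{ap:plan}
Condition on the history before a block. Up to terms that the controlled users cannot affect, the cost of the block is
\[\Phi+\Gamma\sum_t(S_t-B_t)^+.\]
Here $S_t$ counts the controlled requests, and $\Phi$ is the sum of the controlled users' own terms in \eqref{cost}. Let $\mathrm{OPT}$ be the least expected value of this cost.

\emph{1) The responses.} Give round $k$ an independent random seed $\zeta_t^k$ in each slot. By induction, $W_t^k$ is a function of $\xi_1,\ldots,\xi_t$, where the $\xi_t=(\bq(t),\zeta_t^1,\ldots,\zeta_t^{k-1})$ are i.i.d.

In slot $t$, the seed $\zeta_t^k$ generates a tree of continuations up to the end of the block. Every inner node has $H^6$ children, which are independent samples of the next $\xi$. The price $W^k$ at a node is computed by running the earlier rounds along the path to that node. Each controlled user performs backward induction over its $L$ ages on this tree, with sample means in place of expectations. It then takes the minimizing action at the root.

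The exact costs-to-go are at most $CH$. Each level of the tree thus adds at most $CH/\sqrt{H^6}$ to the expected maximal error over the ages. The expected error at the root is at most $C/H$, and the chosen action loses at most twice that. So over the block, each user is within $C$ of its best causal response to $W^k$.

Compare these responses with a policy that attains $\mathrm{OPT}$. Since $0\le W_t^k\le\Gamma$, we obtain
\begin{equation}
\E\Big[\Phi^k+\sum_tW_t^k(S_t^k-B_t)\Big]\le\mathrm{OPT}+Cm,\label{br}
\end{equation}
where $\Phi^k$ is the value of $\Phi$ in round $k$.

\emph{2) The prices.} Consider projected gradient ascent on $[0,\Gamma]$ for $H^2$ linear payoffs with slopes in $[-m,m]$. With the step $\Gamma/(mH)$, its total payoff is within $\Gamma mH$ of that of the best fixed point \cite{zinkevich}. Let $\hat S_t$ be the mean of $S_t^k$ over the rounds. On every sample path,
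\[\frac1{H^2}\sum_kW_t^k(S_t^k-B_t)\ge\Gamma(\hat S_t-B_t)^+-\frac{\Gamma m}H.\]
Given the channels and seeds, the users draw their rounds independently. Hence $\E|S_t-\hat S_t|\le\sqrt m$, and $\E\Phi$ is the mean of the $\E\Phi^k$. Averaging \eqref{br} over $k$ bounds the expected cost of the block by $\mathrm{OPT}+C(m+H\sqrt m)$.

\emph{3) The frame.} Run a policy attaining $X(\cC)$ on the same channels. Its passive users behave exactly as ours do. By copying, $\mathrm{OPT}$ exceeds the corresponding conditional expected cost of that policy in the block by at most $Cm$. Summing over at most $N/H+1$ blocks and using \eqref{excess} proves the bound on the excess.

\emph{4) The work.} Let $t_k$ be the work needed to run $k$ rounds along one path, with random choices drawn when first needed and then stored. Round $k$ builds at most $H$ trees, each with at most $2H^{6H}$ nodes. Thus
\[t_k\le(1+2H^{6H+1})(t_{k-1}+CHN),\]
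which gives $t_{H^2}\le Ne^{CH^3\log H}$.\hfill\IEEEQED

\end{document}
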